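\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptionA}{A}
\newtheorem{assumptionB}{B}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}

\title{The Turnpike Property and Its Rate\\ for Monotone Mean Field Games of Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-time behavior of second-order mean field games of controls on the torus, for time-independent running costs $L$ that are Lasry--Lions monotone, strictly convex in the control, and of power growth. First, we prove gradient bounds independent of the horizon $T$ and of the viscosity. We deduce that the ergodic problem has a unique solution, and that all equilibria approach it uniformly far from the initial and terminal times. Next, we obtain rates when $L$ is locally strongly convex and locally $C^{1,1}$ in the control. The rate is exponential if $D_\alpha L$ is locally Lipschitz in the joint law of states and controls. If this dependence is only $\theta$-H\"older with $\theta<1$, the squared $L^2$ error of the density and the control on $[\tau,T-\tau]$ is $O(\tau^{-(1+\theta)/(1-\theta)})$. Finally, explicit solutions show that this exponent is optimal among estimates depending only on the structural constants, and that exponential convergence can fail for every $\theta<1$.
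\end{abstract}

\section{Introduction}

Mean field games (MFGs), due to Lasry and Lions \cite{LL} and to Huang, Malham\'e, and Caines \cite{HMC}, describe Nash equilibria in large populations of small players. In a mean field game of controls (MFGC), each player reacts to the actions of the others as well as to their positions \cite{GPV,CL}. On the torus, with viscosity $\nu>0$ and horizon $T$, an equilibrium solves
\begin{equation}\label{MFGC}
\begin{cases}
-\partial_tu-\nu\Delta u+H(x,Du,\mu(t))=0,&(t,x)\in(0,T)\times\T^d\\
\partial_tm-\nu\Delta m-\operatorname{div}(mD_pH(x,Du,\mu(t)))=0,&(t,x)\in(0,T)\times\T^d\\
\mu(t)=(I,-D_pH(\cdot,Du(t,\cdot),\mu(t)))\#m(t),&t\in[0,T]\\
m(0)=m_0,\qquad u(T)=g(\cdot,m(T)).
\end{cases}
\end{equation}
The \emph{turnpike property} says that, far from $t=0$ and $t=T$, it stays close to the solution of
\begin{equation}\label{Erg}
\begin{cases}
-\nu\Delta\bar u+H(x,D\bar u,\bar\mu)+\rho=0\\
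\nu\Delta\bar m+\operatorname{div}(\bar mD_pH(x,D\bar u,\bar\mu))=0\\
\bar\mu=(I,-D_pH(\cdot,D\bar u,\bar\mu))\#\bar m,\qquad \int_{\T^d}\bar m=1,\qquad\int_{\T^d}\bar u=0.
\end{cases}
\end{equation}

When players interact only through their states, this property is well understood. Cardaliaguet, Lasry, Lions, and Porretta treated quadratic Hamiltonians in \cite{CLLP12,CLLP13}. Exponential estimates for more general Hamiltonians are proved in \cite{Por,CP,CiP}, and the convergence of $u-\rho(T-t)$ in \cite{CP,CiP}. Later work covers displacement monotone data \cite{CM}, small interactions \cite{CCDE}, and common noise \cite{CMY}.

For MFGCs, Kobeissi \cite{Kob} proved finite-horizon well-posedness for monotone Lagrangians with arbitrary power growth. See also \cite{JM} for the master equation, \cite{GR} for an ergodic problem with state constraints, and \cite{BJ} for turnpikes in linear-quadratic mean field control. The closest work to the present one is by Graber, Matter, and Rosengartner \cite{GMR}. Their long-time results assume that $d\ge2$ and $\nu<1/d$, that $H$ and $L$ are uniformly convex, and that the state enters the running cost only through an additive coupling $f(x,m)$. After rescaling time to $[0,1]$, they obtain convergence of the controls and weak convergence of the densities when $f$ is independent of $x$ or $H$ has an explicit quadratic form \cite[Theorem 4.6]{GMR}. Their strongest result \cite[Theorem 4.8]{GMR} concerns
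\begin{equation}\label{GMRclass}
H(p,\mu)=c|p+\varphi(\mu)|^2+V(\mu),
\end{equation}
with a further condition on $\varphi$. It gives strong convergence in Lebesgue norms in the rescaled time, without a rate. Here we remove these restrictions, replace averaged convergence by uniform convergence, and study the rate.

\subsection{Notation \& Preliminaries}

Throughout, $d\ge1$, $\nu>0$, $T\ge1$, and $\T^d=\R^d/\mathbb Z^d$. We write $D$ for the spatial gradient and $\|\cdot\|_r$ for the norm of $L^r(\T^d)$. Let $\cP_R$ be the set of probability measures on $\T^d\times\R^d$ supported in $\{|\alpha|\le R\}$. It is compact for the Wasserstein distance $W_1$. We put
$$\cP_\infty=\bigcup_{R>0}\cP_R,\qquad \Lambda_{r}(\mu)=\Big(\int|\alpha|^{r}\,d\mu(x,\alpha)\Big)^{1/r}.$$
The Hamiltonian is $H(x,p,\mu)=\sup_\alpha\{-\alpha\cdot p-L(x,\alpha,\mu)\}$.

\begin{definition}
A \textbf{solution on} a closed interval $J$ is a triple $(u,m,\mu)$ such that
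\begin{itemize}
\item $u$, $Du$, and $m$ are continuous on $J\times\T^d$, $Du$ is bounded, and each $m(t)$ is a probability density;
\item $\mu\in C^0(J;\cP_R)$ for some $R$, and the fixed-point relation in \eqref{MFGC} holds for all $t\in J$;
\item the two PDEs in \eqref{MFGC} hold in the sense of distributions.
\end{itemize}
Its \textbf{feedback} is $b(t,x)=-D_pH(x,Du(t,x),\mu(t))$. It is \textbf{entire} if $J=\R$. A solution to \eqref{MFGC} is a solution on $[0,T]$ with the stated initial and terminal values. We say that $(\bar u,\rho,\bar m,\bar\mu)$ solves \eqref{Erg} if $\int\bar u=0$ and $(\bar u-\rho t,\bar m,\bar\mu)$ is an entire solution.
\end{definition}

For solutions $(u^T,m^T,\mu^T)$ to \eqref{MFGC} and $(\bar u,\rho,\bar m,\bar\mu)$ to \eqref{Erg}, with feedbacks $b^T$ and $\bar b$, we set
$$\delta^T(t)=\|m^T(t)-\bar m\|_\infty+\|Du^T(t)-D\bar u\|_\infty+\|b^T(t)-\bar b\|_\infty+W_1(\mu^T(t),\bar\mu).$$

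\subsection{Summary of Results}

Our basic hypotheses A1--A6 are those of the existence theory in \cite{Kob}, for a time-independent running cost that is monotone as a whole. They allow general dependence on $x$ and any growth exponent. Under these hypotheses alone, Section \ref{Sec:Est} bounds $Du^T$ and $b^T$ independently of $T$ and $\nu$. Section \ref{Sec:Erg} then shows that \eqref{Erg} has a unique solution and that
$$\lim_{\tau\to\infty}\ \sup_{T\ge2\tau}\ \sup_{\tau\le t\le T-\tau}\delta^T(t)=0.$$
This result, Theorem \ref{Thm:Turnpike}, already contains \cite[Theorems 4.6 and 4.8]{GMR}.

In Section \ref{Sec:Rate} we also assume that $L$ is locally strongly convex and locally $C^{1,1}$ in $\alpha$ (B1), and that $D_\alpha L$ is locally $\theta$-H\"older in $\mu$ modulo constant vectors (B2). Theorem \ref{Thm:Rate} gives
$$\delta^T(t)\le C\big(e^{-\omega t}+e^{-\omega(T-t)}\big)\qquad\text{if }\theta=1,$$
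$$\int_\tau^{T-\tau}\big(\|m^T-\bar m\|_2^2+\|b^T-\bar b\|_2^2\big)dt\le C(1+\tau)^{-\frac{1+\theta}{1-\theta}}\qquad\text{if }0\le\theta<1.$$
The class \eqref{GMRclass} always has $\theta=1$. Hence the convergence in \cite[Theorem 4.8]{GMR} comes from an exponential turnpike, with no additional hypothesis. If $\theta=1$, $L$ is locally H\"older in $\mu$, and $g$ is monotone, we also prove that $u^T-\rho(T-t)$ converges (Theorem \ref{Thm:Value}). Section \ref{Sec:Opt} shows that exponential convergence can fail when $\theta<1$, and that the exponent $\frac{1+\theta}{1-\theta}$ cannot be increased if $C$ is to depend only on the constants in the assumptions.

The main obstacle to uniform bounds is that $L$ may grow as fast in $\Lambda_{q'}(\mu)$ as in $|\alpha|$, while Kobeissi's comparison with the zero control bounds $\Lambda_{q'}(\mu(t))^{q'}$ only on average in time. We localize his comparison using a competitor that rejoins the equilibrium trajectory, and close the estimate by Widman's hole-filling device \cite{Wid}. Several other tools are borrowed. The monotonicity computation is that of Lasry and Lions, in the Lagrangian form of \cite{CL,Kob,GMR}. Its use to obtain decay rates goes back to \cite{CLLP12,CLLP13}. The translation argument in Theorem \ref{Thm:Lip} is classical, and a PDE version appears in \cite{CiP}. The comparison of two horizons in Theorem \ref{Thm:Value} follows the strategy of \cite[Section 5]{CiP}.

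\subsection{Assumptions}

Fix $C_0\ge1$, $\beta_0\in(0,1)$, and $q\in(1,\infty)$, and let $q'=q/(q-1)$. The Lagrangian $L(x,\alpha,\mu)$ is defined for $x\in\T^d$, $\alpha\in\R^d$, and $\Lambda_{q'}(\mu)<\infty$.

\begin{assumptionA}
$L$ is differentiable in $(x,\alpha)$, and $L,D_xL,D_\alpha L$ are continuous on $\T^d\times\R^d\times\cP_R$ for each $R$.
\end{assumptionA}
\begin{assumptionA}
$L$ is strictly convex in $\alpha$.
\end{assumptionA}
\begin{assumptionA}
$\int(L(x,\alpha,\mu_1)-L(x,\alpha,\mu_2))\,d(\mu_1-\mu_2)\ge0$ for all $\mu_1,\mu_2$.
\end{assumptionA}
\begin{assumptionA}
$L(x,\alpha,\mu)\ge C_0^{-1}|\alpha|^{q'}-C_0(1+\Lambda_{q'}(\mu)^{q'})$.
\end{assumptionA}
\begin{assumptionA}
$|L(x,\alpha,\mu)|+|D_xL(x,\alpha,\mu)|\le C_0(1+|\alpha|^{q'}+\Lambda_{q'}(\mu)^{q'})$.
\end{assumptionA}
\begin{assumptionA}
$m_0$ is a probability density, $g:\cP(\T^d)\to C^{2+\beta_0}(\T^d)$ is continuous, and $\|m_0\|_{C^{\beta_0}}+\sup_m\|g(\cdot,m)\|_{C^{2+\beta_0}}\le C_0$.
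\end{assumptionA}

A monotone coupling $f(x,m)$ that is bounded and continuous from $\cP(\T^d)$ to $C^1(\T^d)$, as in \cite{GMR}, is included by replacing $L$ with $L+f$. By \cite[Lemma 2.10]{Kob}, A2 is equivalent to the uniqueness of the maximizer defining $H$, which is the form used in \cite{GMR}.

Under A1--A6, system \eqref{MFGC} has a solution for every $T$ \cite[Lemmas 2.4--2.5 and Theorem 2.6]{Kob}. The solution is unique if $g$ is monotone \cite[Theorem 2.8]{Kob}, that is, if
\begin{equation}\label{gmon}
\int_{\T^d}(g(x,m_1)-g(x,m_2))\,d(m_1-m_2)\ge0\qquad\text{for all }m_1,m_2.
\end{equation}
We assume \eqref{gmon} only in the second part of Theorem \ref{Thm:Value}.

The following conditions are used for rates. Fix $\theta\in[0,1]$ and $\beta_1\in(0,1]$. For every $R$, each condition is required to hold, with some constant $C_R$, for all $x\in\T^d$, $|\alpha|,|\alpha_1|,|\alpha_2|\le R$, and $\mu,\mu_1,\mu_2\in\cP_R$.

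\begin{assumptionB}
The vector $P=D_\alpha L(x,\alpha_1,\mu)-D_\alpha L(x,\alpha_2,\mu)$ satisfies
$$P\cdot(\alpha_1-\alpha_2)\ge C_R^{-1}|\alpha_1-\alpha_2|^2,\qquad|P|\le C_R|\alpha_1-\alpha_2|.$$
\end{assumptionB}
\begin{assumptionB}
There is a vector $\xi(\mu_1,\mu_2)\in\R^d$, independent of $(x,\alpha)$, such that
$$|D_\alpha L(x,\alpha,\mu_1)-D_\alpha L(x,\alpha,\mu_2)-\xi(\mu_1,\mu_2)|\le C_RW_1(\mu_1,\mu_2)^\theta.$$
\end{assumptionB}
\begin{assumptionB}
$|L(x,\alpha,\mu_1)-L(x,\alpha,\mu_2)|\le C_RW_1(\mu_1,\mu_2)^{\beta_1}$.
\end{assumptionB}

With the convention $0^0=1$, condition B2 for $\theta=0$ follows from A1.

\subsection{Motivating Examples}

\begin{example}\label{Ex:GMR}
Suppose $L=L_0(x,\alpha)+\alpha\cdot\varphi(\mu)+F(x,\mu)$ satisfies A1--A5, with $D^2_{\alpha\alpha}L_0$ continuous and positive definite. Then B1 holds. Condition B2 holds with $\theta=1$ and $\xi=\varphi(\mu_1)-\varphi(\mu_2)$, whatever the moduli of continuity of $\varphi$ and $F$ in $\mu$. This covers the setting of \cite[Theorem 4.8]{GMR}. It also covers the periodic version of the one-dimensional linear demand model of \cite{CS}, which the condition $d\ge2$ excludes there.
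\end{example}

\begin{example}
Let $S$ be a $C^1$ field of $k\times d$ matrices, and let $P:\R^k\to\R^k$ be continuous and monotone with at most linear growth. The price model (cf.\ \cite{BHP})
$$L(x,\alpha,\mu)=\tfrac12|\alpha|^2+S(x)\alpha\cdot P\Big(\int S(y)\tilde\alpha\,d\mu(y,\tilde\alpha)\Big)$$
satisfies A1--A5 and B1. It satisfies B2 if $P$ is locally $\theta$-H\"older.
\end{example}

\begin{example}
Let $k\in C^1(\T^d)$ be positive, and let $\Psi\ge0$ be bounded, continuous, and nondecreasing. Then $L=(k(x)+\Psi(\Lambda_{q'}(\mu)))|\alpha|^{q'}$ satisfies A1--A5. For $q\neq2$ it violates B1, but Theorem \ref{Thm:Turnpike} still applies.
\end{example}

\section{A Priori Estimates}\label{Sec:Est}

\subsection{Standard Facts}

By A1, A2, A4, and A5, the functions $H$ and $D_pH$ are continuous on $\T^d\times\R^d\times\cP_R$. For $|p|\le R$ they are bounded in terms of $R,q,C_0$. The maximizer defining $H$ is $\alpha=-D_pH(x,p,\mu)$, and it satisfies $p=-D_\alpha L(x,\alpha,\mu)$. Convexity gives $D_\alpha L(x,\alpha,\mu)\cdot e\le L(x,\alpha+e,\mu)-L(x,\alpha,\mu)$ for unit vectors $e$, so
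\begin{equation}\label{DL}
|D_xL|+|D_\alpha L|\le C(q,C_0)\big(1+|\alpha|^{q'}+\Lambda_{q'}(\mu)^{q'}\big).
\end{equation}

Consider a solution to \eqref{MFGC}, or an entire solution, with $|Du|\le R$ and $\mu(t)\in\cP_R$. Then $u$ solves a backward heat equation with bounded source, and $m$ solves a Fokker--Planck equation with bounded drift. Linear theory gives the following, with $C\ge1$ and $\gamma\in(0,1)$ depending only on $R,d,\nu,q,\beta_0,C_0$.

\begin{itemize}
\item[(P1)] On bounded time intervals, $u\in W^{1,2}_r$ for all $r<\infty$. On each cylinder $[t,t+1]\times\T^d$ in the domain, $u-u(t,0)$ and $Du$ have $C^\gamma$ norm at most $C$. This follows from the $L^r$ estimates in \cite[Chapter IV]{LSU}, since $Du$ and $\frac{d}{dt}\int u\,dx$ are bounded.

\item[(P2)] The Cauchy problem for the Fokker--Planck equation with drift $b$ is uniquely solved by the marginal laws of
\begin{equation}\label{SDE}
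dX_s=b(s,X_s)\,ds+\sqrt{2\nu}\,dB_s.
\end{equation}
The transition densities over one unit of time lie between $C^{-1}$ and $C$ \cite{Aro}. Moreover, $m$ is locally $L^2$ in time with values in $H^1(\T^d)$, and its $C^\gamma$ norm on each of the above cylinders is at most $C$ \cite[Chapter III]{LSU}.

\item[(P3)] Let $dY_s=\beta_s\,ds+\sqrt{2\nu}\,dB_s$ with $\beta$ bounded and progressively measurable. The It\^o--Krylov formula \cite[Section 2.10]{Kry} gives
\begin{equation}\label{Ito}
\E u(t_2,Y_{t_2})-\E u(t_1,Y_{t_1})=\E\int_{t_1}^{t_2}\big[H(Y_s,Du(s,Y_s),\mu(s))+\beta_s\cdot Du(s,Y_s)\big]ds.
\end{equation}
Consequently
\begin{equation}\label{Verif}
\E u(t_1,Y_{t_1})\le\E\Big[\int_{t_1}^{t_2}L(Y_s,\beta_s,\mu(s))\,ds+u(t_2,Y_{t_2})\Big],
\end{equation}
with equality when $\beta_s=b(s,Y_s)$.
\end{itemize}

\subsection{Bounds Independent of the Horizon}

In this subsection, constants depend only on $d,q,C_0$. For $\mu,\tilde\mu\in\cP_\infty$, assumptions A3--A5 give
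\begin{equation}\label{Coerc}
\begin{aligned}
\int L(x,\alpha,\mu)\,d(\mu-\tilde\mu)&\ge\int L(x,\alpha,\tilde\mu)\,d(\mu-\tilde\mu)\\
&\ge C_0^{-1}\Lambda_{q'}(\mu)^{q'}-3C_0\Lambda_{q'}(\tilde\mu)^{q'}-2C_0.
\end{aligned}
\end{equation}
We combine this with an elementary iteration.

\begin{lemma}\label{Lem:Hole}
Let $K\ge2$, and let $e\ge0$ be integrable on $[t,T]$. Suppose that
$$\int_t^Te\le K(1+T-t),\qquad\int_t^{t+k}e\le Kk+K\int_{t+k-1}^{t+k}e$$
for all integers $1\le k\le T-t$. Then $\int_t^{\min\{t+1,T\}}e$ is bounded in terms of $K$ alone.
\end{lemma}

\begin{proof}
Let $N=\lfloor T-t\rfloor$. If $N\le1$, the first inequality suffices. Otherwise put $F_k=\int_t^{t+k}e$ and $\vartheta=1-1/K$. The second inequality reads $F_{k-1}\le k+\vartheta F_k$. Therefore
$$F_1\le\sum_{k=2}^Nk\vartheta^{k-2}+\vartheta^{N-1}K(N+2),$$
which is bounded uniformly in $N$.
\end{proof}

\begin{lemma}\label{Lem:Energy}
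Assume A1--A6, and let $(u,m,\mu)$ solve \eqref{MFGC}. Let $X$ solve \eqref{SDE} on $[t,T]$ with any initial law. Then
$$\int_t^{\min\{t+1,T\}}\big(\Lambda_{q'}(\mu(s))^{q'}+\E|b(s,X_s)|^{q'}\big)ds\le C.$$
\end{lemma}

\begin{proof}
Write $\alpha_s=b(s,X_s)$ and $e(s)=\E|\alpha_s|^{q'}$. A \emph{competitor} is a pair $(Y,\beta)$ as in (P3), driven by the same Brownian motion as $X$, with $Y_t=X_t$. Suppose that every competitor satisfies
\begin{equation}\label{Gap}
\E\big[L(X_s,\alpha_s,\mu(s))-L(Y_s,\beta_s,\mu(s))\big]\ge C_0^{-1}e(s)-3C_0\E|\beta_s|^{q'}-h(s),
\end{equation}
where $h\ge0$ and $\int_t^{t'}h\le C(1+t'-t)$ for all $t'\in[t,T]$. We claim that Lemma \ref{Lem:Hole} then applies to $e$.

By \eqref{Verif} and its equality case, the integral over $[t,t']$ of the left side of \eqref{Gap} is at most $\E[u(t',Y_{t'})-u(t',X_{t'})]$. Taking $\beta=0$ and $t'=T$, and using $|g|\le C_0$, we get $\int_t^Te\le C(1+T-t)$.

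Now fix an integer $1\le k\le T-t$, and take $\beta=0$ up to time $t+k-1$. Let $Z\in[-\frac12,\frac12)^d$ represent $X_{t+k-1}-Y_{t+k-1}$ modulo $\mathbb Z^d$. On $[t+k-1,t+k]$, take $\beta_s=\alpha_s+Z$. This control is bounded and adapted. On that interval $d(X_s-Y_s)=-Z\,ds$, so $Y_{t+k}=X_{t+k}$ in $\T^d$. Integrating \eqref{Gap} gives
$$C_0^{-1}\int_t^{t+k}e\le3C_0\int_{t+k-1}^{t+k}\E|\alpha_s+Z|^{q'}ds+\int_t^{t+k}h\le C\int_{t+k-1}^{t+k}e+Ck.$$
This proves the claim.

We apply the claim twice. First let $X_t$ have law $m(t)$. Then $(X_s,\alpha_s)$ has law $\mu(s)$, so $e(s)=\Lambda_{q'}(\mu(s))^{q'}$. Inequality \eqref{Coerc}, with $\tilde\mu$ the law of $(Y_s,\beta_s)$, is \eqref{Gap} with $h=2C_0$. This bounds the first term in the statement, for every $t$.

For an arbitrary initial law, A4 and A5 give \eqref{Gap} with $h(s)=2C_0(1+\Lambda_{q'}(\mu(s))^{q'})$. By the first application, this $h$ has the required integral bound. The bound on the second term follows.
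\end{proof}

\begin{theorem}\label{Thm:Lip}
Assume A1--A6. There is $R_0$, depending only on $d,q,C_0$, such that every solution to \eqref{MFGC} satisfies $|Du|+|b|\le R_0$ on $[0,T]\times\T^d$. In particular, $\mu(t)\in\cP_{R_0}$.
\end{theorem}

\begin{proof}
Fix $(t,x)$ and $|h|\le1$. Let $X$ solve \eqref{SDE} with $X_t=x$, and put $\alpha_s=b(s,X_s)$. If $t+1\le T$, the process $Y_s=X_s+(t+1-s)h$ starts at $x+h$, has control $\alpha_s-h$, and meets $X$ at time $t+1$. By \eqref{Verif}, \eqref{DL}, and Lemma \ref{Lem:Energy},
$$u(t,x+h)-u(t,x)\le C|h|\int_t^{t+1}\big(1+\E|\alpha_s|^{q'}+\Lambda_{q'}(\mu(s))^{q'}\big)ds\le C|h|.$$
If $t+1>T$, use $Y_s=X_s+h$ on $[t,T]$ and the Lipschitz bound on $g$. Thus $|Du|\le C$.

The last step is as in \cite[Lemma 4.1]{Kob}. The optimality of $b=b(t,x)$ gives
\begin{equation}\label{Zero}
L(x,b,\mu(t))-L(x,0,\mu(t))\le-b\cdot Du\le C|b|.
\end{equation}
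Integrate against $m(t)$ and use \eqref{Coerc} with $\tilde\mu=m(t)\otimes\delta_0$. This gives $\Lambda_{q'}(\mu(t))^{q'}\le C(1+\Lambda_{q'}(\mu(t)))$, so $\Lambda_{q'}(\mu(t))\le C$. Now \eqref{Zero}, A4, and A5 give $|b|^{q'}\le C(1+|b|)$ at every point.
\end{proof}

In particular, the constants in (P1) and (P2) are uniform over all horizons and all solutions to \eqref{MFGC}.

\section{The Ergodic Problem and Long-Time Behavior}\label{Sec:Erg}

Call $(p,m,\mu)$ \emph{consistent} if $p\in C^0(\T^d;\R^d)$, $m$ is a probability density, and $\mu\in\cP_\infty$ satisfies $\mu=(I,b)\#m$ with $b=-D_pH(\cdot,p,\mu)$. For two consistent triples, put $H_i(x)=H(x,p_i(x),\mu_i)$ and
$$
\begin{aligned}
\mathcal B_i(x,\alpha)&=L(x,\alpha,\mu_i)+\alpha\cdot p_i(x)+H_i(x)\\
&=L(x,\alpha,\mu_i)-L(x,b_i,\mu_i)-D_\alpha L(x,b_i,\mu_i)\cdot(\alpha-b_i).
\end{aligned}
$$
By A2, $\mathcal B_i\ge0$, with equality exactly when $\alpha=b_i(x)$. Define
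$$\cD=\int\mathcal B_1\,d\mu_2+\int\mathcal B_2\,d\mu_1\ge0.$$
For two solutions, $\cD(t)$ denotes this quantity for the triples $(Du_i(t),m_i(t),\mu_i(t))$.

\begin{lemma}\label{Lem:Mon}
Assume A1--A5.
\begin{enumerate}
\item For two consistent triples, $\cD\le C(\|p_1-p_2\|_\infty+\|m_1-m_2\|_1)$, where $C$ depends only on bounds for $b_i$ and $H_i$. In particular, $(p,m)$ determines $\mu$.
\item For two solutions on the same interval, $E(t)=\int_{\T^d}(u_1-u_2)(m_1-m_2)\,dx$ is of class $C^1$ and satisfies $E'\le-\cD$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\int\mathcal B_i\,d\mu_i=0$, assumption A3 gives
$$\cD=\int(\mathcal B_1-\mathcal B_2)\,d(\mu_2-\mu_1)\le\int\big[\alpha\cdot(p_1-p_2)+H_1-H_2\big]d(\mu_2-\mu_1).$$
This proves the first estimate. If $p_1=p_2$ and $m_1=m_2$, then $\cD=0$. Hence $b_1=b_2$ holds $m_1$-a.e., and $\mu_1=\mu_2$.

For solutions, apply \eqref{Ito} to $u_i$ along the process with drift $b_j$ and marginals $m_j$. We obtain
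$$\frac d{dt}\int u_im_j\,dx=\int(H_i+\alpha\cdot Du_i)\,d\mu_j.$$
So the right side of the first display equals $-E'$.
\end{proof}

\begin{lemma}\label{Lem:Comp}
Assume A1--A6. Let $(u_n,m_n,\mu_n)$ be entire solutions, or time translates of solutions to \eqref{MFGC} on intervals whose endpoints tend to $-\infty$ and $+\infty$. Suppose $|Du_n|\le R$ and $\mu_n(t)\in\cP_R$ with $R$ independent of $n$. Then there is an entire solution $(u,m,\mu)$ such that, along a subsequence,
$$(u_n-u_n(0,0),Du_n,m_n)\to(u,Du,m)\quad\text{locally uniformly},$$
and for every $t$ we have $\mu_n(t)\to\mu(t)$ and $\|b_n(t)-b(t)\|_\infty\to0$.
\end{lemma}

\begin{proof}
The first convergence follows from (P1), (P2), and the Arzel\`a--Ascoli theorem. Fix $t$. Along any further subsequence on which $\mu_n(t)$ converges in $\cP_R$, the feedbacks $b_n(t)$ converge uniformly, by continuity of $D_pH$. The limit measure therefore forms a consistent triple with $(Du(t),m(t))$. By Lemma \ref{Lem:Mon} there is only one such measure, which we call $\mu(t)$. Hence $\mu_n(t)$ and $b_n(t)$ converge without further extraction. The same argument applied to $\mu(t_k)$, with $t_k\to t$, shows that $\mu$ is continuous. The PDEs pass to the limit by dominated convergence.
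\end{proof}

\begin{lemma}\label{Lem:Liou}
Assume A1--A6. Any two entire solutions have the same $(Du,m,\mu)$.
\end{lemma}

\begin{proof}
Suppose first that $E$ is constant. Then $\cD\equiv0$. The densities are positive by (P2), so $b_1=b_2$. Thus $m_1$ and $m_2$ evolve by the same transition densities, which are bounded below by $C^{-1}$ over one unit of time. It follows that
$$\|m_1(t)-m_2(t)\|_1\le(1-C^{-1})^k\|m_1(t-k)-m_2(t-k)\|_1\le2(1-C^{-1})^k$$
for all $k$. Hence $m_1=m_2$ and $\mu_1=\mu_2$, and the gradients $Du_i=-D_\alpha L(x,b_i,\mu_i)$ agree. In particular, $E\equiv0$.

In general, $E$ is nonincreasing. It is also bounded, because $Du_i$ is bounded and $m_1-m_2$ has mean zero. So the limits $E(\pm\infty)$ exist. Translate both solutions by $t_n\to+\infty$ and apply Lemma \ref{Lem:Comp}, noting that $E$ is unchanged when constants are added to the $u_i$. For the limiting pair, $E$ is identically $E(+\infty)$. The first paragraph gives $E(+\infty)=0$, and likewise $E(-\infty)=0$. Therefore $E$ is constant, and the first paragraph applies to the original pair.
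\end{proof}

\begin{theorem}\label{Thm:Turnpike}
Assume A1--A6. Then \eqref{Erg} has exactly one solution. It satisfies $|D\bar u|+|\bar b|\le R_0$ and $C^{-1}\le\bar m\le C$, with $C$ as in (P2) for $R=R_0$. Moreover, uniformly over all solutions to \eqref{MFGC} and all $m_0,g$ satisfying A6,
\begin{equation}\label{Qual}
\lim_{\tau\to\infty}\ \sup_{T\ge2\tau}\ \sup_{\tau\le t\le T-\tau}\delta^T(t)=0
\end{equation}
and
\begin{equation}\label{Avg}
\lim_{T\to\infty}\ \sup_{0\le t\le T}\frac1T\|u^T(t)-\rho(T-t)\|_\infty=0.
\end{equation}
\end{theorem}

\begin{proof}
Take solutions with $T=2n$ and translate them to $[-n,n]$. Theorem \ref{Thm:Lip} and Lemma \ref{Lem:Comp} produce an entire solution with $|Du|+|b|\le R_0$. Applying Lemma \ref{Lem:Liou} to it and its time translates, we see that $(Du,m,\mu)$ does not depend on $t$. Write $u=\bar u(x)+k(t)$ with $\int\bar u=0$, and $(\bar m,\bar\mu)=(m,\mu)$. Integrating the Hamilton--Jacobi equation in $x$ gives
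$$k'(t)=\int_{\T^d} H(x,D\bar u,\bar\mu)\,dx=:-\rho.$$
We have found a solution to \eqref{Erg}. Uniqueness follows from Lemma \ref{Lem:Liou} and this formula for $\rho$. The bounds on $\bar m$ come from (P2).

If \eqref{Qual} fails, there are solutions and times with $t_n\to\infty$, $T_n-t_n\to\infty$, and $\inf_n\delta^{T_n}(t_n)>0$. Translate $t_n$ to $0$. By Lemmas \ref{Lem:Comp} and \ref{Lem:Liou}, $\delta^{T_n}(t_n)\to0$ along a subsequence, which is a contradiction.

Finally, integrate the equation for $u^T$ over $[t,T]\times\T^d$. The bounds on $Du^T$ and $g$ give
$$\|u^T(t)-\rho(T-t)\|_\infty\le C+\int_0^T\|H(\cdot,Du^T(s),\mu^T(s))-H(\cdot,D\bar u,\bar\mu)\|_\infty\,ds.$$
The integrand is bounded, and by \eqref{Qual} it tends to zero uniformly as $\min\{s,T-s\}\to\infty$. This proves \eqref{Avg}.
\end{proof}

\begin{remark}
The function $\delta^T$ is bounded uniformly in $T$, and $\delta^T(Ts)\to0$ for each $s\in(0,1)$. Together with \eqref{Avg} and dominated convergence, this gives every conclusion of \cite[Theorems 4.6 and 4.8]{GMR}.
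\end{remark}

\section{Rates of Convergence}\label{Sec:Rate}

In this section, $C,c,\omega$ are positive constants that may change from line to line. They depend only on $d,\nu,q,\beta_0,C_0,\theta$, and $C_{R_0}$, and also on $\beta_1$ when B3 is assumed. By B1, two consistent triples with $|b_i|\le R_0$ satisfy
\begin{equation}\label{Dlow}
\cD\ge c\int_{\T^d}|b_1-b_2|^2(m_1+m_2)\,dx.
\end{equation}

\subsection{Exponential and Algebraic Turnpike Estimates}

Fix a solution to \eqref{MFGC}, and set
$$U=u^T-\bar u-\rho(T-t),\quad M=m^T-\bar m,\quad a=b^T-\bar b,\quad z(t)^2=\|M(t)\|_2^2+\|a(t)\|_2^2.$$
By Theorem \ref{Thm:Lip} and (P2), $z\le C$. Monotonicity controls $a$, whereas $E$ involves $U$. The next lemma relates the two, and it is the only place where B2 is used.

\begin{lemma}\label{Lem:DU}
Assume A1--A6, B1, and B2. At every time,
$$W_1(\mu^T,\bar\mu)\le Cz,\qquad\|DU\|_2\le Cz^\theta,\qquad\|a\|_\infty\le C(\|DU\|_\infty+z^\theta).$$
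\end{lemma}

\begin{proof}
Let $\mu_i=(I,b_i)\#m_i$ with $|b_i|\le R_0$. The triangle inequality through $(I,b_2)\#m_1$ gives
\begin{equation}\label{W1}
W_1(\mu_1,\mu_2)\le\int_{\T^d}|b_1-b_2|m_1\,dx+C\|m_1-m_2\|_1.
\end{equation}
This proves the first bound. Next, write $-DU=\xi+r_1+r_2$, where $\xi=\xi(\mu^T,\bar\mu)$ and
$$r_1=D_\alpha L(x,b^T,\mu^T)-D_\alpha L(x,\bar b,\mu^T),\qquad r_2=D_\alpha L(x,\bar b,\mu^T)-D_\alpha L(x,\bar b,\bar\mu)-\xi.$$
By B1 and B2, $c|a|\le|r_1|\le C|a|$ and $|r_2|\le Cz^\theta$. Since $DU$ has mean zero, integration over $\T^d$ gives $|\xi|\le C(z+z^\theta)\le Cz^\theta$. The other two bounds follow.
\end{proof}

\begin{lemma}\label{Lem:Chi}
Assume A1--A6. The function $\chi(t)=\int_{\T^d}M(t)^2/\bar m\,dx$ is absolutely continuous, and $\chi'\le-c\chi+C\|a\|_2^2$ a.e.
\end{lemma}

\begin{proof}
Since $\nu\Delta\bar m=\operatorname{div}(\bar m\bar b)$ and $\bar m\bar b$ is bounded, $D\bar m\in L^r$ for all $r<\infty$. So multiplication by $1/\bar m$ is bounded on $H^1(\T^d)$. By (P2), $M\in L^2(0,T;H^1)$, and
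$$\partial_tM=\operatorname{div}(\nu DM-M\bar b-m^Ta)\in L^2(0,T;H^{-1}).$$
Hence $\chi$ is absolutely continuous, with $\chi'=2\langle\partial_tM,h\rangle$ for $h=M/\bar m$.

We have $\nu DM-M\bar b=\nu\bar mDh+hj$, where $j=\nu D\bar m-\bar m\bar b$ is divergence free. As $h$ is bounded, $h^2\in H^1$ for a.e.\ $t$, and so $\int hj\cdot Dh=0$. Therefore
$$\chi'=-2\nu\int\bar m|Dh|^2+2\int m^Ta\cdot Dh\le-c\|Dh\|_2^2+C\|a\|_2^2.$$
Finally, $\int h\bar m=0$. Thus $\chi=\min_{k\in\R}\int(h-k)^2\bar m\le C\|Dh\|_2^2$ by Poincar\'e's inequality.
\end{proof}

\begin{theorem}\label{Thm:Rate}
Assume A1--A6, B1, and B2. Put
$$\eta(\tau)=(1+\tau)^{-\frac{1+\theta}{1-\theta}}\quad\text{if }0\le\theta<1,\qquad\eta(\tau)=e^{-\omega\tau}\quad\text{if }\theta=1.$$
There are $C,\omega>0$ such that every solution to \eqref{MFGC} satisfies, for $0\le\tau\le T/2$,
\begin{equation}\label{Rate}
\int_\tau^{T-\tau}\big(\|m^T-\bar m\|_2^2+\|b^T-\bar b\|_2^2\big)dt+\sup_{\tau\le t\le T-\tau}\|m^T(t)-\bar m\|_2^2\le C\eta(\tau).
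\end{equation}
If $\theta=1$, then moreover
\begin{equation}\label{Exp}
\delta^T(t)\le C\big(e^{-\omega t}+e^{-\omega(T-t)}\big)\qquad\text{for all }t\in[0,T].
\end{equation}
\end{theorem}

\begin{proof}
Let $E=\int UM\,dx$. Lemma \ref{Lem:Mon}, \eqref{Dlow}, and the lower bound on $\bar m$ give $E'\le-c\|a\|_2^2$. Since $M$ has mean zero, Poincar\'e's inequality and Lemma \ref{Lem:DU} give
$$|E|\le C\|DU\|_2\|M\|_2\le Cz^{1+\theta}.$$
Set $\Phi=E+\varepsilon\chi$ with $\varepsilon>0$ small and fixed. By Lemma \ref{Lem:Chi} and the bound $\chi\le Cz^2\le Cz^{1+\theta}$,
\begin{equation}\label{Lyap}
\Phi'\le-cz^2,\qquad|\Phi|\le Cz^{1+\theta}\le C.
\end{equation}
In particular, $\Phi'\le-c|\Phi|^{2/(1+\theta)}$.

If $\Phi(\tau)>0$, then $\Phi>0$ on $[0,\tau]$, and integrating this inequality gives $\Phi(\tau)\le C\eta(\tau)$. The same bound is trivial if $\Phi(\tau)\le0$. The function $t\mapsto-\Phi(T-t)$ obeys the same differential inequality, so $-\Phi(T-\tau)\le C\eta(\tau)$. By \eqref{Lyap},
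$$\int_\tau^{T-\tau}z^2\,dt\le C\big(\Phi(\tau)-\Phi(T-\tau)\big)\le C\eta(\tau).$$
For $t\in[\tau,T-\tau]$, Lemma \ref{Lem:Chi} gives
$$\chi(t)\le e^{-c\tau/2}\chi(t-\tau/2)+C\int_{\tau/2}^{T-\tau/2}z^2\,ds.$$
This proves \eqref{Rate}, after decreasing $\omega$ when $\theta=1$.

Now let $\theta=1$ and $\tau=\min\{t,T-t\}$. Since $\delta^T\le C$, we may assume $\tau\ge1$. On $Q=[t-\frac12,t+\frac12]\times\T^d$, the functions $M$ and $DU$ have $L^2$ norm at most $Ce^{-\omega\tau}$, by \eqref{Rate} and Lemma \ref{Lem:DU}. They are bounded in $C^\gamma(Q)$ by (P1) and (P2). A function $\phi$ bounded in $C^\gamma(Q)$ satisfies $\sup_Q|\phi|\le C\|\phi\|_{L^2(Q)}^{2\gamma/(2\gamma+d+1)}$. Hence, with a smaller $\omega$,
$$\|M(t)\|_\infty+\|DU(t)\|_\infty\le Ce^{-\omega\tau}.$$
The first part of Lemma \ref{Lem:Mon} and \eqref{Dlow} now give $\|a(t)\|_2^2\le Ce^{-\omega\tau}$. So $z(t)$ is exponentially small, and Lemma \ref{Lem:DU} bounds the two remaining terms of $\delta^T(t)$.
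\end{proof}

\subsection{Convergence of the Value Function}

Let $\varpi(s)=\sup\{\|g(\cdot,m_1)-g(\cdot,m_2)\|_\infty:W_1(m_1,m_2)\le s\}$. By A6 and the compactness of $\cP(\T^d)$, $\varpi(s)\to0$ as $s\to0$.

\begin{theorem}\label{Thm:Value}
Assume A1--A6 and B1--B3 with $\theta=1$. Then $w^T=u^T-\rho(T-t)$ satisfies $|w^T|\le C$ on $[0,T]\times\T^d$. If in addition $m_0$ and $g$ are fixed and \eqref{gmon} holds, there is a bounded continuous function $w$ on $[0,\infty)\times\T^d$ such that
$$\sup_{0\le t\le T/2}\|w^T(t)-w(t)\|_\infty\le Ce^{-\omega T}+\varpi(Ce^{-\omega T}).$$
\end{theorem}

\begin{proof}
Consider two solutions on $[t_1,t_2]$ with $|b_i|\le R_0$. Use the feedback of each as a control in \eqref{Verif} for the other. By B3, for every constant $k$ and every $t\in[t_1,t_2]$,
\begin{equation}\label{Compare}
\|(u_1-u_2)(t)-k\|_\infty\le\|(u_1-u_2)(t_2)-k\|_\infty+C\int_t^{t_2}W_1(\mu_1,\mu_2)^{\beta_1}ds.
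\end{equation}
Comparing $u^T$ with $\bar u+\rho(T-t)$ and using \eqref{Exp} gives $|w^T|\le C$.

Write $\epsilon_T$ for any quantity of the form $Ce^{-\omega T}$. We claim that if $t_2-t_1=T/2$ and
\begin{equation}\label{Hyp}
E(t_1)-E(t_2)\le\epsilon_T,\qquad\|m_1(t_1)-m_2(t_1)\|_1\le\epsilon_T,
\end{equation}
then
\begin{equation}\label{Concl}
\sup_{[t_1,t_2]}\|m_1-m_2\|_1+\int_{t_1}^{t_2}W_1(\mu_1,\mu_2)^{\beta_1}ds\le\epsilon_T.
\end{equation}
Indeed, Lemma \ref{Lem:Mon} and \eqref{Dlow} give $\mathcal I:=\int_{t_1}^{t_2}\int|b_1-b_2|^2m_1\le\epsilon_T$. Start the diffusions with drifts $b_1$ and $b_2$ from the same law $m_1(t_1)$. By Girsanov's theorem, the entropy of the first path law relative to the second is $\mathcal I/(4\nu)$. Pinsker's inequality and the $L^1$ contraction of the Fokker--Planck flow then give
$$\|m_1(t)-m_2(t)\|_1\le\|m_1(t_1)-m_2(t_1)\|_1+\sqrt{\mathcal I/(2\nu)}.$$
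Now \eqref{Concl} follows from \eqref{W1} and H\"older's inequality, since powers of $T$ are absorbed into $\epsilon_T$.

Let $T'\ge T$. We compare the two horizons on three intervals.

\emph{The final interval.} Take $u_1=u^T$ and $u_2=u^{T'}(\cdot+T'-T)$ on $[T/2,T]$. By \eqref{Exp}, both densities are within $\epsilon_T$ of $\bar m$ at time $T/2$. With the gradient bound, this gives $|E(T/2)|\le\epsilon_T$. By \eqref{gmon}, $E(T)\ge0$. Thus \eqref{Hyp} holds, and \eqref{Compare} and \eqref{Concl} give
$$\|w^T(T/2)-w^{T'}(T'-T/2)\|_\infty\le\epsilon_T+\varpi(\epsilon_T).$$

\emph{The middle interval.} By \eqref{Exp}, $\|w^{T'}(T'-T/2)-\bar u-k\|_\infty\le\epsilon_T$ for some constant $k$. Compare with the ergodic solution on $[T/2,T'-T/2]$. By \eqref{Compare} and \eqref{Exp}, $\|w^{T'}(T/2)-\bar u-k\|_\infty\le\epsilon_T$. Together with the previous step, this yields
$$\|w^T(T/2)-w^{T'}(T/2)\|_\infty\le\epsilon_T+\varpi(\epsilon_T).$$

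\emph{The initial interval.} Take $u_1=u^T$ and $u_2=u^{T'}$ on $[0,T/2]$. The initial densities agree, so $E(0)=0$. As before, $|E(T/2)|\le\epsilon_T$. Hence \eqref{Concl} holds, and \eqref{Compare} with $k=\rho(T-T')$ gives
$$\sup_{0\le t\le T/2}\|w^T(t)-w^{T'}(t)\|_\infty\le\epsilon_T+\varpi(\epsilon_T).$$
So $(w^T)$ is locally uniformly Cauchy. Letting $T'\to\infty$ finishes the proof.
\end{proof}

\section{Optimality of the Rates}\label{Sec:Opt}

For a classical MFG with running cost $L_0(x,\alpha)+f(x,m)$, condition B2 holds with $\theta=1$ however irregular $f$ is in $m$. We now show that a H\"older interaction through the controls can make the convergence algebraic. The examples are exact solutions whose densities move along a single Fourier mode.

\subsection{A Family of Explicit Solutions}

Put
$$\psi(x)=\sqrt2\cos(2\pi x_1),\qquad\kappa=4\pi^2\nu,\qquad\ell(x,\alpha)=\alpha\cdot D\psi(x)-\kappa\psi(x).$$
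Then $\nu\Delta\psi=-\kappa\psi$, $\|\psi\|_2=1$, and $\|D\psi\|_2=2\pi$. The function $V(x,y)=y^{-1}\log(1+y\psi(x))$, with $V(x,0)=\psi(x)$, is smooth on $\T^d\times[0,\frac12]$.

A \emph{profile} is a function $\sigma\in C^1([0,y_0])$, with $0<y_0\le\frac12$, such that $\sigma(0)=0$, $0\le\sigma'\le1$, and $\sigma\sigma'$ is $1$-Lipschitz. Given a profile, define
$$v(x,y)=\frac{\sigma(y)-\kappa y}{4\pi^2}V(x,y),\qquad G(x,y)=\sigma(y)\partial_yv-\nu\Delta v+\tfrac12|Dv|^2.$$
Then $G(\cdot,0)=0$. The derivative $\sigma'$ enters $G$ only through the product $\sigma\sigma'$. So there is $N\ge1$, depending only on $\nu$, such that for every profile
\begin{equation}\label{GLip}
\|G(\cdot,y)-G(\cdot,y')\|_{C^2}\le N|y-y'|,\qquad y,y'\in[0,y_0].
\end{equation}
Let $Y(m)$ be the point of $[0,y_0]$ nearest to $\int\psi\,dm$, and set
$$\Gamma(x)=\sum_{k\in\mathbb Z\setminus\{0\}}k^{-4}e^{2\pi ikx_1},\qquad F(x,m)=G(x,Y(m))+N(\Gamma*m)(x).$$

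Finally, let $A=(A_1,A_2):\R^2\to\R^2$ be continuous, with $A(0)=0$ and
\begin{equation}\label{Acond}
(A(Z)-A(Z'))\cdot(Z-Z')\ge0,\qquad|A(Z)-A(Z')|\le K_0|Z-Z'|^\theta.
\end{equation}
Write $Z(\mu)=(\int\psi\,d\mu,\int\ell\,d\mu)$ and $a_j(y)=A_j(y,-\sigma(y))$. With $m$ denoting the first marginal of $\mu$, our data are
\begin{equation}\label{Data}
\begin{aligned}
L(x,\alpha,\mu)&=\tfrac12|\alpha|^2+A_1(Z(\mu))\psi(x)+A_2(Z(\mu))\ell(x,\alpha)+F(x,m),\\
g(x,m)&=v(x,Y(m))-a_2(Y(m))\psi(x),\qquad m_0=1+y_0\psi.
\end{aligned}
\end{equation}

\begin{lemma}\label{Lem:Explicit}
The data \eqref{Data} satisfy A1--A6, B1, and B2, with $q=2$, $\beta_0=\frac12$, and constants $C_0,(C_R)_{R>0}$ determined by $d,\nu,K_0$. The ergodic solution has $\bar m=1$ and $\bar b=0$. Suppose in addition that $a_2\in C^1((0,y_0])$ and
\begin{equation}\label{ODE}
a_1(y)+\sigma(y)a_2'(y)+Ny=0\qquad\text{on }(0,y_0].
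\end{equation}
Let $\dot y=-\sigma(y)$ with $y(0)=y_0$. Then, for every $T$, system \eqref{MFGC} has a solution with $m^T(t)=1+y(t)\psi$.
\end{lemma}

\begin{proof}
We first check that $F$ is monotone. For $n=m_1-m_2$, put $\hat n_k=\int e^{-2\pi ikx_1}dn$ and
$$\|n\|_*^2=\int\Gamma*n\,dn=\sum_{k\ne0}k^{-4}|\hat n_k|^2.$$
Then $|Y(m_1)-Y(m_2)|\le|\int\psi\,dn|\le\|n\|_*$. Since $\hat n_0=0$, the Cauchy--Schwarz inequality gives $|\int\phi\,dn|\le\|\phi\|_{C^2}\|n\|_*$ for every $C^2$ function $\phi$ of $x_1$. By \eqref{GLip},
$$\int(F(x,m_1)-F(x,m_2))\,dn\ge-N\|n\|_*^2+N\|n\|_*^2=0.$$
The other terms of $L$ contribute $(A(Z(\mu_1))-A(Z(\mu_2)))\cdot(Z(\mu_1)-Z(\mu_2))\ge0$. This proves A3.

The maps $F$ and $g$ are bounded and continuous into $C^1$ and $C^3$, respectively. Also, $|A(Z(\mu))|\le C(1+\Lambda_2(\mu))$, and $Z$ is Lipschitz on each $\cP_R$. These facts and Young's inequality give the rest of A1--A6. Since $D_\alpha L=\alpha+A_2(Z(\mu))D\psi$, we also get B1, and B2 with $\xi=0$.

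The Hamiltonian is
$$H(x,p,\mu)=\tfrac12|p+A_2D\psi|^2-(A_1-\kappa A_2)\psi-F(x,m),\qquad A_j=A_j(Z(\mu)).$$
As $A(0)=0$ and $F(\cdot,1)=0$, the solution to \eqref{Erg} is $(0,0,1,dx\otimes\delta_0)$.

Since $0\le\sigma(y)\le y$, we have $y(t)\in(0,y_0]$ for all $t\ge0$. Writing $y=y(t)$, define
$$u=v(\cdot,y)-a_2(y)\psi,\qquad m=1+y\psi,\qquad b=-Dv(\cdot,y),\qquad\mu=(I,b)\#m.$$
Then $mb=-(\sigma-\kappa y)D\psi/(4\pi^2)$. Hence
$$\operatorname{div}(mb)=(\sigma-\kappa y)\psi=-(\partial_tm-\nu\Delta m),$$
which is the Fokker--Planck equation with drift $b$. The same formula for $mb$ gives $Z(\mu)=(y,-\sigma(y))$. Thus $-D_pH(x,Du,\mu)=-(Du+a_2D\psi)=b$, which is the fixed-point relation. Finally, $F(\cdot,m)=G(\cdot,y)+Ny\psi$, so by \eqref{ODE},
$$-\partial_tu-\nu\Delta u+H(x,Du,\mu)=G-(\sigma a_2'+a_1)\psi-F=0.$$
The initial and terminal conditions hold by \eqref{Data}.
\end{proof}

\subsection{Lower Bounds}

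\begin{theorem}\label{Thm:Opt}
Fix $d\ge1$ and $\nu>0$.
\begin{enumerate}
\item For each $\theta\in(0,1)$, there are data $L,g,m_0$ satisfying A1--A6, B1, and B2, and a constant $c>0$, such that for every $T$ a solution to \eqref{MFGC} satisfies
$$\|m^T(t)-\bar m\|_2\ge c(1+t)^{-\frac{1+\theta}{1-\theta}}\qquad\text{for all }t\in[0,T].$$
In particular, \eqref{Exp} fails for these data, whatever $C$ and $\omega$ are.

\item For each $\theta\in[0,1)$, there are constants $C_0$, $(C_R)_{R>0}$, and $c>0$ with the following property. For every $\tau\ge2$, there are data satisfying A1--A6, B1, and B2 with these constants, $q=2$, and $\beta_0=\frac12$, such that for every $T\ge3\tau$ a solution to \eqref{MFGC} satisfies
$$\int_\tau^{T-\tau}\|m^T-\bar m\|_2^2\,dt\ge c\,\tau^{-\frac{1+\theta}{1-\theta}}.$$
Hence the exponent in \eqref{Rate} cannot be increased if $C$ depends only on the constants in the assumptions.
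\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we use Lemma \ref{Lem:Explicit}, for which $\|m^T(t)-\bar m\|_2=y(t)$.

For the first part, take
$$A(y,w)=(0,|w|^{\theta}\operatorname{sign}w),\qquad\sigma(y)=\Big(\frac{(1+\theta)N}{2\theta}y^2\Big)^{\frac1{1+\theta}}.$$
Then \eqref{Acond} holds with $K_0=2$. The functions $\sigma'$ and $(\sigma\sigma')'$ are positive multiples of $y^{\frac{1-\theta}{1+\theta}}$ and $y^{\frac{2-2\theta}{1+\theta}}$. So $\sigma$ is a profile when $y_0$ is small. We have $a_1=0$ and $a_2=-\sigma^\theta$, whence $\sigma a_2'=-\theta\sigma^\theta\sigma'=-Ny$. This is \eqref{ODE}. Solving $\dot y=-\sigma(y)$ gives
$$y(t)=\Big(y_0^{-\frac{1-\theta}{1+\theta}}+c't\Big)^{-\frac{1+\theta}{1-\theta}}$$
for some $c'>0$, which proves the lower bound. Taking $t=T/2\to\infty$ rules out \eqref{Exp}.

For the second part, we need a bounded, Lipschitz, monotone map that equals the rotation $\mathsf J(y,w)=(w,-y)$ near the origin. Let $\zeta$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Define $h$ by $h(0)=h'(0)=0$ and $h''(s)=(s-1)_+e^{-s}$. Put
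$$A^0(Z)=\zeta(|Z|)\mathsf JZ+N'D_Z\big[h(|Z|)\big].$$
The Jacobian of the first term is bounded, and it is skew-symmetric outside the annulus $2\le|Z|\le3$. The Hessian of $h(|Z|)$ has eigenvalues $h''(|Z|)$ and $h'(|Z|)/|Z|$. These are nonnegative everywhere and bounded away from zero on the annulus. Thus $A^0$ is monotone for a large absolute constant $N'$. It is bounded and Lipschitz, and $A^0(Z)=\mathsf JZ$ for $|Z|\le1$.

Given $\tau\ge2$, set
$$\varepsilon=(N\tau/2)^{-\frac1{1-\theta}}\le1,\qquad A(Z)=\varepsilon^\theta A^0(Z/\varepsilon),\qquad y_0=\frac\varepsilon2,\qquad\sigma(y)=\frac y\tau.$$
Then $\sigma$ is a profile. Moreover,
$$|A(Z)-A(Z')|\le C\varepsilon^\theta\min\{1,|Z-Z'|/\varepsilon\}\le C|Z-Z'|^\theta,$$
so \eqref{Acond} holds with $K_0$ independent of $\tau$. For $y\in[0,y_0]$ we have $|(y,-\sigma(y))|\le\varepsilon$. Therefore $a_1(y)=-\varepsilon^{\theta-1}y/\tau$ and $a_2(y)=-\varepsilon^{\theta-1}y$, and
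$$a_1+\sigma a_2'=-2\varepsilon^{\theta-1}y/\tau=-Ny.$$
So \eqref{ODE} holds, and $y(t)=\frac\varepsilon2e^{-t/\tau}$. For $T\ge3\tau$,
$$\int_\tau^{T-\tau}y(t)^2dt\ge\int_\tau^{2\tau}y(t)^2dt\ge\frac{e^{-4}}4\,\varepsilon^2\tau=c\,\tau^{-\frac{1+\theta}{1-\theta}},$$
as claimed.
\end{proof}

\begin{remark}
The solutions above also solve \eqref{MFGC} with the terminal cost $u^T(T,\cdot)$, which does not depend on $m$ and obeys the same bound in A6. So the slow decay does not come from a failure of \eqref{gmon}. The optimality in Theorem \ref{Thm:Opt} concerns the integral in \eqref{Rate}. We do not know whether the supremum in \eqref{Rate}, taken alone, admits a better algebraic exponent.
\end{remark}

\begin{thebibliography}{99}
\small

\bibitem{Aro} D. G. Aronson, \emph{Non-negative solutions of linear parabolic equations}, Ann. Scuola Norm. Sup. Pisa \textbf{22} (1968), 607--694.

\bibitem{BJ} E. Bayraktar and J. Jian, \emph{Ergodicity and turnpike properties of linear-quadratic mean field control problems}, arXiv:2502.08935.

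\bibitem{BHP} J. F. Bonnans, S. Hadikhanloo, and L. Pfeiffer, \emph{Schauder estimates for a class of potential mean field games of controls}, Appl. Math. Optim. \textbf{83} (2021), 1431--1464.

\bibitem{CLLP12} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, and A. Porretta, \emph{Long time average of mean field games}, Netw. Heterog. Media \textbf{7} (2012), 279--301.

\bibitem{CLLP13} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, and A. Porretta, \emph{Long time average of mean field games with a nonlocal coupling}, SIAM J. Control Optim. \textbf{51} (2013), 3558--3591.

\bibitem{CL} P. Cardaliaguet and C.-A. Lehalle, \emph{Mean field game of controls and an application to trade crowding}, Math. Financ. Econ. \textbf{12} (2018), 335--363.

\bibitem{CMY} P. Cardaliaguet, R. Maillet, and W. Yan, \emph{On the long-time behavior of mean field game systems with a common noise}, arXiv:2509.17443.

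\bibitem{CP} P. Cardaliaguet and A. Porretta, \emph{Long time behavior of the master equation in mean field game theory}, Anal. PDE \textbf{12} (2019), 1397--1453.

\bibitem{CCDE} A. Cecchin, G. Conforti, A. Durmus, and K. Eichinger, \emph{The exponential turnpike phenomenon for mean field game systems: weakly monotone drifts and small interactions}, arXiv:2409.09193.

\bibitem{CS} P. Chan and R. Sircar, \emph{Bertrand and Cournot mean field games}, Appl. Math. Optim. \textbf{71} (2015), 533--569.

\bibitem{CM} M. Cirant and A. R. M\'esz\'aros, \emph{Long time behavior and stabilization for displacement monotone mean field games}, arXiv:2412.14903.

\bibitem{CiP} M. Cirant and A. Porretta, \emph{Long time behavior and turnpike solutions in mildly non-monotone mean field games}, ESAIM Control Optim. Calc. Var. \textbf{27} (2021), Paper 86.

\bibitem{GPV} D. A. Gomes, S. Patrizi, and V. Voskanyan, \emph{On the existence of classical solutions for stationary extended mean field games}, Nonlinear Anal. \textbf{99} (2014), 49--79.

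\bibitem{GMR} J. Graber, E. Matter, and K. Rosengartner, \emph{Some remarks on the asymptotic behavior of mean field games of controls}, arXiv:2611.00490.

\bibitem{GR} J. Graber and K. Rosengartner, \emph{Ergodic mean field games of controls with state constraints}, arXiv:2604.07550.

\bibitem{HMC} M. Huang, R. P. Malham\'e, and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. \textbf{6} (2006), 221--252.

\bibitem{JM} J. Jackson and A. R. M\'esz\'aros, \emph{Unconditional well-posedness of the master equation for monotone mean field games of controls}, arXiv:2601.22845.

\bibitem{Kob} Z. Kobeissi, \emph{Mean field games with monotonous interactions through the law of states and controls of the agents}, NoDEA Nonlinear Differential Equations Appl. \textbf{29} (2022), Paper 52. Statement numbers refer to arXiv:2006.12949.

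\bibitem{Kry} N. V. Krylov, \emph{Controlled Diffusion Processes}, Springer, 1980.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov, and N. N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, American Mathematical Society, 1968.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. \textbf{2} (2007), 229--260.

\bibitem{Por} A. Porretta, \emph{On the turnpike property for mean field games}, Minimax Theory Appl. \textbf{3} (2018), 285--312.

\bibitem{Wid} K.-O. Widman, \emph{H\"older continuity of solutions of elliptic systems}, Manuscripta Math. \textbf{5} (1971), 299--308.

\end{thebibliography}

\end{document}
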